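\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sr}{sr}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tma}{\tau_{\mathrm{mati}}}
\newcommand{\tmi}{\tau_{\mathrm{miati}}}
\newcommand{\Ps}{P_{\mathrm{s}}}
\newcommand{\Pf}{P_{\mathrm{f}}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

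\title{The Exact Emulation Bound on Transmission Intervals for \\ Networked Control Systems with Stationary Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the maximum allowable transmission interval (MATI) that the standard emulation assumptions can guarantee for nonlinear networked control systems with stationary packet dropouts. These assumptions provide two jump gains for the protocol, a growth rate for the network-induced error and an $\mathcal{L}_2$ gain for the closed loop. We first define a threshold from these constants and the law of the dropouts, and prove that every MATI below it yields uniform global asymptotic stability in probability. This part allows arbitrary correlation of the dropouts in time. Next, for every stationary dropout sequence and every transmission period above the threshold, we construct a smooth plant that satisfies the same assumptions and diverges with positive probability. The threshold is therefore exact for the class of systems described by the four constants. For independent and identically distributed dropouts it has a closed form. It strictly exceeds the bound of Ren et al.\ whenever that bound is positive and dropouts occur, by a factor that grows without bound as the contraction factor of the protocol tends to zero. Finally, we obtain a two-variable formula for two-state Markov dropouts and a closed form for a single node on a positively correlated Gilbert--Elliott channel.
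\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec-introduction}

In a networked control system (NCS), the feedback loop is closed over a shared channel that carries one packet at a time and may lose it. The emulation approach \citep{Walsh2002,Nesic2004} designs the controller as if there were no network, and then asks how often the network must transmit for stability to survive. The answer is a bound on the maximum allowable transmission interval (MATI). Since this bound dictates the bandwidth reserved for the loop, it matters whether it reflects a real obstruction or only the method of proof.

For reliable channels, Carnevale, Teel and Ne\v{s}i\'c \citep{Carnevale2007} obtained an explicit bound from a Lyapunov function in which the network-induced error is weighted by the solution of a scalar Riccati equation. Their construction was extended to delays in \citep{Heemels2010} and to more flexible assumptions in \citep{Hertneck2021}. For random channels, the works \citep{Hespanha2006,Tabbara2008,Maass2022} treat random transmission times, while \citep{Duc2015,Hu2019} give MATI conditions for the Try-Once-Discard (TOD) protocol and for state-dependent fading, respectively.

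Two works are closest to ours. Ren, Wang, Pan, Sun, Teel and Ne\v{s}i\'c \citep{Ren2024} consider independent and identically distributed (i.i.d.) dropouts. A successful transmission, of probability $\Ps$, multiplies a measure of the error by at most $\rho<1$, and a failure, of probability $\Pf$, multiplies it by at most $\lambda\geq1$. If $m:=\rho^{2}\Ps+\lambda^{2}\Pf<1$, they prove uniform global asymptotic stability in probability (UGASp) when the MATI does not exceed the time in which the Riccati solution descends from $1/\rho$ to $m/\rho$. Hu and Tamba \citep[Theorem 4.3]{Hu2022} consider controlled Markov channels with several data rates. They state the formula of \citep{Carnevale2007} with the squared contraction factor replaced by a bound on a norm of the gain-weighted transition matrix. Both results are sufficient conditions, and both compress the channel into one number. To our knowledge, the largest MATI that the assumptions imply has not been identified, even for i.i.d.\ dropouts. It is also not evident that a second-moment condition such as $m<1$ is needed for stability in probability.

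In this paper we settle both questions under the assumptions of \citep{Ren2024} on the plant and the protocol. First, we let the Riccati solution depend on the history of the dropouts. This gives a threshold $\tau^{\star}$ below which UGASp holds for a dropout sequence with any given law (Theorem \ref{thm-1} and Proposition \ref{prop-1}). Second, for every stationary dropout sequence, we show that any larger interval destabilizes some plant that satisfies the assumptions (Theorem \ref{thm-2}). The protocol in this converse can be a scalar one for any $(\rho,\lambda)$, or the TOD protocol with its usual constants. Third, we evaluate $\tau^{\star}$ for specific channels. In the i.i.d.\ case it is the descent time from $1/\sqrt{m}$ to $\sqrt{m}$, which improves the main result of \citep{Ren2024}, and the condition $m<1$ turns out to be necessary. A bound of this symmetric form already appears in \citep{Hu2022}, so the main novelty in the i.i.d.\ case is its optimality.

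Several ingredients are borrowed. The form of the Lyapunov function is due to \citep{Carnevale2007}, and it is averaged over the jumps as in \citep{Ren2024}. Mode-dependent Riccati solutions are familiar from the bounded real lemma for jump systems \citep{Seiler2003}. Building a destabilizing system from a worst-case input is the classical route to the necessity of small-gain conditions \citep{Shamma1991}, and staking a small fraction of the stored energy on a favourable gamble is the idea of \citep{Kelly1956}. The additional work here is to realize a history-dependent input by a time-invariant, finite-dimensional plant, and to obtain divergence of sample paths rather than of moments.

Section \ref{sec-preliminaries} collects facts on the Riccati equation. Sections \ref{sec-model} and \ref{sec-protocol} describe the model and the protocols. Section \ref{sec-stability} contains the main results, which are specialized to three channels in Section \ref{sec-casestudy} and evaluated numerically in Section \ref{sec-example}. Section \ref{sec-conclusion} concludes, and the two theorems are proved in the appendices.

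\section{Preliminaries}
\label{sec-preliminaries}

Let $\R_{+}:=[0,\infty)$ and $\mathbb{N}:=\{0,1,\ldots\}$. The Euclidean norm is $|\cdot|$, the spectral radius is $\sr(\cdot)$, and $\one$ is the vector or function with all values equal to one. The class $\mathcal{K}_{\infty}$ has its usual meaning, and $C^{\infty}_{c}(0,T)$ is the set of smooth functions with compact support in $(0,T)$. A \emph{word} is a finite string $\sigma$ of letters from $\{0,1\}$. Its length is $|\sigma|$, the empty word is $\varnothing$, and $\sigma b$ is $\sigma$ followed by the letter $b$.

Given $L\geq0$ and $\gamma>0$, consider the Riccati equation of \citep{Carnevale2007},
\begin{equation}
\label{eqn-ric}
\dot{\phi}=-2L\phi-\gamma(\phi^{2}+1).
\end{equation}
Completing the square shows that, for all $w,v\in\R$,
\begin{equation}
\label{eqn-square}
\gamma\dot{\phi}w^{2}+2\gamma\phi w(Lw+v)=v^{2}-\gamma^{2}w^{2}-(v-\gamma\phi w)^{2}.
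\end{equation}
A solution of \eqref{eqn-ric} descends from $p$ to $q\in[0,p]$ in time $\Theta(p)-\Theta(q)$, where
\begin{equation*}
\Theta(s):=\int_{0}^{s}\frac{d\varsigma}{\gamma\varsigma^{2}+2L\varsigma+\gamma},\qquad s\in[0,\infty].
\end{equation*}
The function $\Theta$ is strictly increasing and concave, with $\Theta'\leq1/\gamma$ and $\Theta(\infty)-\Theta(s)\leq1/(\gamma s)$. Put $\T(m):=\Theta(1/\sqrt{m})-\Theta(\sqrt{m})$ for $m\in[0,1]$, and $\T(m):=0$ for $m>1$. On $[0,1]$ the function $\T$ is continuous and strictly decreasing. With $\nu:=\sqrt{|\gamma^{2}-L^{2}|}$, it equals
\begin{equation}
\label{eqn-T}
\T(m)=\left\{\begin{aligned}
&\frac{1}{\nu}\arctan\frac{\nu(1-m)}{2\gamma\sqrt{m}+L(1+m)}, &&\gamma>L,\\
&\frac{1}{L}\,\frac{1-\sqrt{m}}{1+\sqrt{m}}, &&\gamma=L,\\
&\frac{1}{\nu}\arctanh\frac{\nu(1-m)}{2\gamma\sqrt{m}+L(1+m)}, &&\gamma<L.
\end{aligned}\right.
\end{equation}

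\begin{lemma}
\label{lem-1}
If $0\leq q<p<\infty$, then $\Theta(p)-\Theta(q)\leq\T(q/p)$, with equality if and only if $pq=1$.
\end{lemma}

\begin{proof}
For $q=0$ we have $\Theta(p)<\Theta(\infty)=\T(0)$. For $q>0$, the substitution $\varsigma=\exp(s)$ turns $\Theta(p)-\Theta(q)$ into the integral of $1/(2L+2\gamma\cosh s)$ over $[\ln q,\ln p]$. The integrand is even and strictly decreasing in $|s|$. Among the intervals of a given length, the one centred at zero is therefore the unique maximizer.
\eop
\end{proof}

\section{Stochastic Hybrid Model}
\label{sec-model}

\subsection{Communication Channel}

The channel is a sequence $\{\upsilon_{k}\}_{k\geq1}$ of random variables, with $\upsilon_{k}=1$ if the $k$-th packet arrives and $\upsilon_{k}=0$ if it is dropped. Its history is the word $\sigma_{k}:=\upsilon_{1}\cdots\upsilon_{k}$. We write
\begin{equation*}
\mu(\sigma):=\pr\{\sigma_{|\sigma|}=\sigma\},\qquad \Sigma:=\{\sigma:\mu(\sigma)>0\},\qquad \mu(b|\sigma):=\mu(\sigma b)/\mu(\sigma)\quad(\sigma\in\Sigma).
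\end{equation*}
Sums weighted by $\mu(b|\sigma)$ or $\mu(\sigma b)$ run over the letters $b$ with $\sigma b\in\Sigma$. The channel is adapted to a filtration $\{\mathfrak{F}_{k}\}_{k\in\mathbb{N}}$ such that
\begin{equation}
\label{eqn-filt}
\pr\{\upsilon_{k+1}=b\,|\,\mathfrak{F}_{k}\}=\mu(b|\sigma_{k}).
\end{equation}
The natural filtration of any channel satisfies \eqref{eqn-filt}. So does the filtration used in \citep{Ren2024}, where success is an event determined by an i.i.d.\ random vector, $\mu(1|\sigma)=\Ps$ and $\mu(0|\sigma)=\Pf$.

The channel is \emph{stationary} if its law is shift invariant. A stationary channel is \emph{mixing} if the shift is mixing in the sense of ergodic theory, in which case every power of the shift is ergodic. Examples are i.i.d.\ channels and stationary hidden Markov channels with a finite, irreducible and aperiodic state chain.

\subsection{Networked Control Configuration}

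Let $x\in\R^{n_{x}}$ collect the plant and controller states, and let $e\in\R^{n_{e}}$ be the difference between the last received and the current values of the transmitted signals. With a clock $\tau$, a counter $\kappa\in\mathbb{N}$ and $\xi:=(x,e,\tau,\kappa)$, the NCS takes the form \citep{Carnevale2007,Ren2024}
\begin{equation}
\label{eqn-sys}
\begin{aligned}
\dot{\xi}&=(f(x,e),g(x,e),1,0), &&\tau\in[0,\tma],\\
\xi^{+}&\in\mathcal{G}(\xi,\upsilon^{+}):=\{x\}\times\mathbf{h}(\kappa,e,\upsilon^{+})\times\{0\}\times\{\kappa+1\}, &&\tau\in[\tmi,\tma].
\end{aligned}
\end{equation}
Here $0<\tmi\leq\tma$, the functions $f$ and $g$ are continuous, and the set-valued map $\mathbf{h}$ is the \emph{protocol}. Under a zero-order hold (ZOH), $-g$ is the derivative of the transmitted signals along $f$.

Solutions are understood as in \citep{Teel2013,Ren2024}. Each sample path $\xi(t,k)$ is a hybrid arc that starts at a deterministic point, satisfies \eqref{eqn-sys} and uses $\upsilon_{k}$ at its $k$-th jump. The part of the path with at most $k$ jumps is $\mathfrak{F}_{k}$-measurable. Thus the transmission times may depend on past outcomes but cannot anticipate future ones. Let $\A:=\{\xi:x=0,\ e=0\}$ and $|\xi|_{\A}:=|(x,e)|$.

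\begin{definition}
\label{def-1}
For $\varepsilon,\delta,\eta>0$ and $K\geq0$, consider the property that every solution with $|\xi(0,0)|_{\A}\leq\delta$ satisfies
\begin{equation}
\label{eqn-prob}
\pr\{|\xi(t,k)|_{\A}<\varepsilon\text{ for all }(t,k)\in\dom\xi\text{ with }t+k\geq K\}\geq1-\eta.
\end{equation}
The set $\A$ is \emph{UGASp} for \eqref{eqn-sys} if this property holds (a) for all $\varepsilon,\eta$, with $K=0$ and some $\delta$; (b) for all $\delta,\eta$, with $K=0$ and some $\varepsilon$; and (c) for all $\varepsilon,\delta,\eta$, with some $K$.
\end{definition}

\section{Stochastic Scheduling Protocols}
\label{sec-protocol}

The protocol is described by its gains at successful and failed transmissions, as in \citep[Assumption 2]{Ren2024}.

\begin{assumption}
\label{asp-1}
There are $W:\mathbb{N}\times\R^{n_{e}}\rightarrow\R_{+}$, locally Lipschitz in $e$, functions $\alpha_{1W},\alpha_{2W}\in\mathcal{K}_{\infty}$, and gains $\lambda_{1}:=\rho\in[0,1)$ and $\lambda_{0}:=\lambda\geq1$ such that, for all $\kappa$, $e$, $b\in\{0,1\}$ and $e^{+}\in\mathbf{h}(\kappa,e,b)$,
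\begin{equation*}
\alpha_{1W}(|e|)\leq W(\kappa,e)\leq\alpha_{2W}(|e|),\qquad W(\kappa+1,e^{+})\leq\lambda_{b}W(\kappa,e).
\end{equation*}
\end{assumption}

The converse theorem applies to protocols that attain both gains along a ray, in the following sense.

\begin{definition}
\label{def-2}
A protocol $\mathbf{h}(\kappa,e,b)=\{h(e,b)\}$, with $h$ Borel measurable, is \emph{extremal} if it satisfies Assumption \ref{asp-1} with $W=|e|$, and there are a unit vector $d$ and a skew-symmetric matrix $\Omega$ such that
\begin{equation*}
h(sd,0)=\lambda sd,\qquad h(sd,1)=\rho s\exp(-\Omega)d\qquad\text{for all }s\geq0.
\end{equation*}
\end{definition}

\begin{example}
\label{exa-1}
For any $(\rho,\lambda)$, the scalar protocol $h(e,b)=\lambda_{b}e$ is extremal. The case $(\rho,\lambda)=(0,1)$ is a single node whose last value is held after a dropout.

The TOD protocol with $\ell\geq2$ scalar nodes resets the component of $e$ of largest modulus at a success, with ties resolved in favour of the lowest index, and leaves $e$ unchanged at a dropout. It is extremal with $\rho=\sqrt{(\ell-1)/\ell}$, $\lambda=1$ and $d=\one/\sqrt{\ell}$. Indeed, $h(sd,1)=s\,h(d,1)$, $|h(d,1)|=\rho$, and any unit vector in $\R^{\ell}$ is the image of $d$ under a rotation.
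\hfill$\lhd$
\end{example}

The protocol and the channel enter the analysis through one order-preserving linear operator, which acts on functions $p:\Sigma\rightarrow\R_{+}$ by
\begin{equation}
\label{eqn-M}
\M p(\sigma):=\sum_{b}\mu(b|\sigma)\lambda_{b}^{2}\,p(\sigma b).
\end{equation}
Thus $\M^{n}\one(\sigma)$ is the conditional mean, given the history $\sigma$, of the product of the next $n$ squared gains. For an i.i.d.\ channel, $\M\one=m\one$ with $m:=\rho^{2}\Ps+\lambda^{2}\Pf$.

\section{Stability Analysis}
\label{sec-stability}

The flow is subject to Assumptions 3 and 4 of \citep{Ren2024}, which go back to \citep{Carnevale2007}.

\begin{assumption}
\label{asp-2}
There are $L\geq0$ and a continuous $H:\R^{n_{x}}\rightarrow\R_{+}$ such that, for all $\kappa$ and $x$ and almost all $e$,
\begin{equation*}
\langle\nabla_{e}W(\kappa,e),g(x,e)\rangle\leq LW(\kappa,e)+H(x).
\end{equation*}
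\end{assumption}

\begin{assumption}
\label{asp-3}
There are a locally Lipschitz $V:\R^{n_{x}}\rightarrow\R_{+}$, functions $\alpha_{1V},\alpha_{2V}\in\mathcal{K}_{\infty}$, continuous positive definite functions $\varrho$ and $\theta$, and $\gamma>0$ such that $\alpha_{1V}(|x|)\leq V(x)\leq\alpha_{2V}(|x|)$ and, for all $\kappa$ and $e$ and almost all $x$,
\begin{equation*}
\langle\nabla V(x),f(x,e)\rangle\leq-\varrho(x)-\theta(W(\kappa,e))-H^{2}(x)+\gamma^{2}W^{2}(\kappa,e).
\end{equation*}
\end{assumption}

We have made explicit the positive definiteness of $\varrho$ and $\theta$, on which the strict decrease in \citep[Theorem 1]{Ren2024} also relies. The threshold of this paper is
\begin{equation}
\label{eqn-star}
\tau^{\star}:=\sup_{p}\ \inf_{\sigma\in\Sigma}\ \big[\Theta(p(\sigma))-\Theta(\M p(\sigma))\big],
\end{equation}
where the supremum is over all bounded $p:\Sigma\rightarrow\R_{+}$. It lies in $[0,\Theta(\infty)]$ and depends only on $(\rho,\lambda,L,\gamma)$ and the law of the channel. The number $p(\sigma)$ is the weight given to the error just after the history $\sigma$. The bracket in \eqref{eqn-star} is the time for which this weight can decay before it falls below the mean weight needed at the next transmission.

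\begin{theorem}
\label{thm-1}
Let the system \eqref{eqn-sys} satisfy Assumptions \ref{asp-1}--\ref{asp-3}, and let $\tma<\tau^{\star}$. Then there are constants $0<\underline{\phi}\leq\bar{\phi}$ and solutions $\phi_{\sigma}:[0,\tma]\rightarrow[\underline{\phi},\bar{\phi}]$ of \eqref{eqn-ric}, $\sigma\in\Sigma$, such that the functions $U_{\sigma}(\xi):=V(x)+\gamma\phi_{\sigma}(\tau)W^{2}(\kappa,e)$ have the following properties.
\begin{enumerate}[(i)]
\item There are $\alpha_{1},\alpha_{2}\in\mathcal{K}_{\infty}$, independent of $\sigma$, with $\alpha_{1}(|\xi|_{\A})\leq U_{\sigma}(\xi)\leq\alpha_{2}(|\xi|_{\A})$.
\item Along every flow, $\frac{d}{dt}U_{\sigma}(\xi)\leq-\varrho(x)-\theta(W(\kappa,e))$ for almost all $t$.
\item For all $\xi$ in the jump set, $\sum_{b}\mu(b|\sigma)\sup_{\xi^{+}\in\mathcal{G}(\xi,b)}U_{\sigma b}(\xi^{+})\leq U_{\sigma}(\xi)$.
\end{enumerate}
For an i.i.d.\ channel with $0<m<1$, the same holds whenever $\tma\leq\T(m)$, with $\phi_{\sigma}$ independent of $\sigma$.
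\end{theorem}

\begin{proof}
See \ref{sec-appendixA}.
\eop
\end{proof}

\begin{proposition}
\label{prop-1}
Under either set of hypotheses of Theorem \ref{thm-1}, the set $\A$ is UGASp for \eqref{eqn-sys}. If, in addition, $\varrho\geq cV$ and $\theta(s)\geq cs^{2}$ for some $c>0$, then the expectation of $U_{\sigma_{k}}(\xi)$ just after the $k$-th jump decays geometrically in $k$.
\end{proposition}

\begin{proof}
Fix a solution with $|\xi(0,0)|_{\A}\leq\delta$. Let $Y_{k}$ be the value of $U_{\sigma_{k}}(\xi(t,k))$ at the start of the flow interval with index $k$, and let $\tilde{Y}_{k}$ be its infimum over that interval. Set $Y_{k}=\tilde{Y}_{k}=0$ on paths with fewer than $k$ jumps. Both variables are $\mathfrak{F}_{k}$-measurable. Items (ii) and (iii) and \eqref{eqn-filt} give $\E[Y_{k+1}|\mathfrak{F}_{k}]\leq\tilde{Y}_{k}\leq Y_{k}$. Summing, and using the maximal inequality for nonnegative supermartingales, we obtain for all $B>0$
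\begin{equation}
\label{eqn-ville}
\E\sum_{k\geq0}(Y_{k}-\tilde{Y}_{k})\leq\alpha_{2}(\delta),\qquad \pr\Big\{\sup_{k}Y_{k}\geq B\Big\}\leq\frac{\alpha_{2}(\delta)}{B}.
\end{equation}
Since $\alpha_{1}(|\xi(t,k)|_{\A})\leq Y_{k}$, the choice $B=\alpha_{1}(\varepsilon)$ proves parts (a) and (b) of Definition \ref{def-1}.

For part (c), let $A:=\eta\alpha_{1}(\varepsilon)/3$ and $B:=3\alpha_{2}(\delta)/\eta$. When $A/2\leq U_{\sigma}(\xi)\leq B$, the pair $(x,W)$ lies in a compact set that excludes the origin and does not depend on $\sigma$. Hence $\varrho(x)+\theta(W)\geq c_{0}$ there, for some $c_{0}>0$. Let $n$ be the first index with $Y_{n}\leq A$. If $1\leq k<n-1$ and $Y_{k}\leq B$, then the interval with index $k$ lies between two jumps and lasts at least $\tmi$. On it, either $U_{\sigma_{k}}$ falls below $A/2$ or it decreases at rate at least $c_{0}$. Therefore
\begin{equation*}
Y_{k}-\tilde{Y}_{k}\geq\Delta:=\min\{A/2,\,c_{0}\tmi\}.
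\end{equation*}
Take an integer $k_{0}\geq3\alpha_{2}(\delta)/(\eta\Delta)$. By \eqref{eqn-ville} and Markov's inequality, $\pr\{n>k_{0}+1\}\leq2\eta/3$. The maximal inequality, applied from the stopping time $n$, shows that the event $\{n<\infty,\ \sup_{k\geq n}Y_{k}\geq\alpha_{1}(\varepsilon)\}$ has probability at most $A/\alpha_{1}(\varepsilon)=\eta/3$. So, with probability at least $1-\eta$, we have $|\xi(t,k)|_{\A}<\varepsilon$ for all $k>k_{0}$. As $t\leq(k+1)\tma$ on $\dom\xi$, part (c) follows.

Under the additional hypotheses, (ii) gives $\frac{d}{dt}U_{\sigma}\leq-c_{1}U_{\sigma}$ with $c_{1}:=c\min\{1,1/(\gamma\bar{\phi})\}$. Hence $\E Y_{k+1}\leq\exp(-c_{1}\tmi)\E Y_{k}$ for $k\geq1$.
\eop
\end{proof}

The second main result states that, for stationary channels, $\tau^{\star}$ cannot be replaced by any larger number.

\begin{theorem}
\label{thm-2}
Fix $L\geq0$, $\gamma>0$, an extremal protocol with gains $(\rho,\lambda)$, and a stationary channel. For every $T>\tau^{\star}$ there are systems \eqref{eqn-sys} with $\tma=T$, of each of the two kinds below, that satisfy Assumptions \ref{asp-1}--\ref{asp-3} with the constants $(\rho,\lambda,L,\gamma)$ and behave as stated when the transmissions occur at the times $T,2T,\ldots$
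\begin{enumerate}[(i)]
\item The system consists of a $C^{\infty}$ plant with output $y$, a ZOH that holds the received value $\hat{y}$, and the static controller $u=\hat{y}$. From some initial state, $|x|\rightarrow\infty$ with positive probability. If the channel is mixing, the initial state can be chosen to make this probability arbitrarily close to one.
\item The functions $f$ and $g$ are globally Lipschitz, though not necessarily related by a ZOH, and $V$, $\varrho$ and $\theta$ are quadratic. From some initial states arbitrarily close to $\A$, $|x|$ grows exponentially with positive probability. If the channel is mixing, this probability is one.
\end{enumerate}
In particular, if $\tma>\tau^{\star}$, then Assumptions \ref{asp-1}--\ref{asp-3} do not imply that $\A$ is UGASp, whatever $\tmi\in(0,\tma]$ is.
\end{theorem}

\begin{proof}
See \ref{sec-appendixB}.
\eop
\end{proof}

By Example \ref{exa-1}, Theorem \ref{thm-2} covers all values of $(\rho,\lambda,L,\gamma)$. Item (ii) and Proposition \ref{prop-1} also show that, for a stationary channel and the class of systems with quadratic $V$, $W^{2}$, $\varrho$ and $\theta$, mean-square exponential stability and almost sure boundedness have the same threshold.

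\begin{remark}
\label{rmk-1}
The threshold is exact for the class of systems with the given constants. A particular plant may tolerate longer intervals, and a different choice of $V$ and $W$ may give it better constants. We decide the boundary case $\tma=\tau^{\star}$ only for i.i.d.\ channels with $0<m<1$.
\hfill$\square$
\end{remark}

The next proposition encloses $\tau^{\star}$ between two values of the explicit function \eqref{eqn-T}. Define
\begin{equation*}
S:=\sup_{\sigma\in\Sigma}\sum_{n\geq0}\M^{n}\one(\sigma)\in[1,\infty],\qquad R:=\limsup_{n\rightarrow\infty}\big(\M^{n}\one(\varnothing)\big)^{1/n}.
\end{equation*}

\begin{proposition}
\label{prop-2}
For every channel, $\T(1-1/S)\leq\tau^{\star}\leq\T(R)$. Moreover, $\tau^{\star}>0$ if and only if $S<\infty$.
\end{proposition}

\begin{proof}
The lower bound is zero if $S=\infty$, so let $S<\infty$. The function $s:=\sum_{n\geq0}\M^{n}\one$ satisfies $\M s=s-\one$. Take $p=cs$ with $c>0$ in \eqref{eqn-star}. By concavity of $\Theta$,
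\begin{equation*}
\tau^{\star}\geq\inf_{\sigma}\big[\Theta(cs(\sigma))-\Theta(cs(\sigma)-c)\big]\geq\Theta(cS)-\Theta(cS-c)>0.
\end{equation*}
The choice $c=1/\sqrt{S(S-1)}$, or $c\rightarrow\infty$ if $S=1$, gives the lower bound.

If $\tau^{\star}=0$, nothing remains to be proved. Otherwise let $0<T<\tau^{\star}$, and take a bounded $p$ with $\Theta(p)-\Theta(\M p)\geq T$ on $\Sigma$. Since $\Theta'\leq1/\gamma$, we have $p\geq\gamma T\one+\M p$. Iterating gives $p\geq\gamma T\sum_{n}\M^{n}\one$, so $S<\infty$. Let $m_{T}\in(0,1)$ solve $\T(m_{T})=T$. Lemma \ref{lem-1} yields $\M p\leq m_{T}p$, and hence $\gamma T\M^{n}\one\leq\M^{n}p\leq m_{T}^{n}p$. Thus $R\leq m_{T}$, that is, $T\leq\T(R)$. Letting $T\rightarrow\tau^{\star}$ gives the upper bound.
\eop
\end{proof}

\section{Case Study: Specific Channels}
\label{sec-casestudy}

\emph{1) Independent Dropouts \citep{Ren2024}:}
In the present notation, the MATI bound of \citep[Assumption 5]{Ren2024} is
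\begin{equation}
\label{eqn-old}
\tau_{0}:=\Theta(1/\rho)-\Theta(m/\rho),\qquad \rho>0,\quad m<1.
\end{equation}

\begin{proposition}
\label{prop-3}
For an i.i.d.\ channel, $\tau^{\star}=\T(m)$. If $\rho>0$, $\Pf>0$ and $m<1$, then $\tau^{\star}>\tau_{0}$, and $\tau^{\star}/\tau_{0}\rightarrow\infty$ as $\rho\rightarrow0$ with the other constants fixed.
\end{proposition}

\begin{proof}
Here $\M^{n}\one=m^{n}\one$, so both bounds in Proposition \ref{prop-2} equal $\T(m)$. If $\Pf>0$, the product of the two arguments in \eqref{eqn-old} is $m/\rho^{2}>1$, and Lemma \ref{lem-1} gives $\tau_{0}<\T(m)$. As $\rho\rightarrow0$, we have $\tau_{0}\leq\rho/(\gamma m)\rightarrow0$, whereas $\T(m)\rightarrow\T(\lambda^{2}\Pf)>0$.
\eop
\end{proof}

Consequently, Theorem 1 and Proposition 4 of \citep{Ren2024} remain true with $\tau_{0}$ replaced by $\T(m)$, and become false with any larger bound. For a single node, where $\rho=0$ and \eqref{eqn-old} gives no positive interval, the threshold is $\T(\Pf)$. If $m\geq1$, then no positive MATI is valid for the whole class. This is so even when $\rho\Ps+\lambda\Pf<1$, which makes the protocol itself UGASp by \citep[Proposition 2]{Ren2024}.

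\medskip
\emph{2) Markov Dropouts:}
Let $\{\upsilon_{k}\}$ be a stationary Markov chain with positive transition probabilities $P_{bb'}$ from $b$ to $b'$, and let $M$ be the $2\times2$ matrix with entries $M_{bb'}:=P_{bb'}\lambda_{b'}^{2}$.

\begin{proposition}
\label{prop-4}
For this channel, $R=\sr(M)$, the threshold is positive if and only if $\sr(M)<1$, and
\begin{equation}
\label{eqn-markov}
\tau^{\star}=\sup_{\bar{p}\in\R^{2}_{+}}\ \min_{b\in\{0,1\}}\big[\Theta(\bar{p}_{b})-\Theta((M\bar{p})_{b})\big].
\end{equation}
\end{proposition}

\begin{proof}
We have $\M^{n}\one(\sigma b)=(M^{n}\one)_{b}$, and $\M^{n}\one(\varnothing)$ is the stationary average of these two numbers. Hence $R=\sr(M)$, and $S<\infty$ if and only if $\sr(M)<1$.

Suppose that $\Theta(p)-\Theta(\M p)\geq T$ on $\Sigma$, and put $\bar{p}_{b}:=\inf_{\sigma}p(\sigma b)$. Then $\M p(\sigma b)\geq(M\bar{p})_{b}$, so $\Theta(\bar{p}_{b})\geq T+\Theta((M\bar{p})_{b})$. This proves ``$\leq$'' in \eqref{eqn-markov}. Conversely, given $\bar{p}$, put $p(\sigma b):=\bar{p}_{b}$ and $p(\varnothing):=\max_{b}\bar{p}_{b}$. Then $\M p(\sigma b)=(M\bar{p})_{b}$ and, by stationarity, $\M p(\varnothing)\leq\max_{b}(M\bar{p})_{b}$. This proves ``$\geq$''.
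\eop
\end{proof}

\emph{3) Gilbert--Elliott Channels:}
Let a hidden stationary Markov chain on $\{\mathrm{G},\mathrm{B}\}$ have transition matrix $Q$ with $0<Q_{\mathrm{GB}}\leq Q_{\mathrm{BB}}<1$, so that successive states are nonnegatively correlated. Given the states, packets are dropped independently, with probability $D_{\mathrm{G}}$ in state $\mathrm{G}$ and $D_{\mathrm{B}}$ in state $\mathrm{B}$, where $0\leq D_{\mathrm{G}}<D_{\mathrm{B}}\leq1$. Let $D:=\diag(D_{\mathrm{G}},D_{\mathrm{B}})$. The dropouts are in general not Markov, but the threshold for a single node is still explicit.

\begin{proposition}
\label{prop-5}
For this channel and $\rho=0$, we have $\tau^{\star}=\T(\lambda^{2}\sr(QD))$.
\end{proposition}

\begin{proof}
Let $\beta(\sigma)\in(0,1)$ be the conditional probability, given the history $\sigma$, that the next state is $\mathrm{B}$. Then $\mu(0|\sigma)=\bar{D}(\beta(\sigma))$, where $\bar{D}(\beta):=(1-\beta)D_{\mathrm{G}}+\beta D_{\mathrm{B}}$. By Bayes' rule, a dropout changes $\beta$ into
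\begin{equation*}
\Phi(\beta):=Q_{\mathrm{GB}}+(Q_{\mathrm{BB}}-Q_{\mathrm{GB}})\frac{\beta D_{\mathrm{B}}}{\bar{D}(\beta)}.
\end{equation*}
The fraction is nondecreasing in $\beta$ and at least $\beta$. After a success it is replaced by $\beta(1-D_{\mathrm{B}})/(1-\bar{D}(\beta))\leq\beta$. Stationarity gives $\Phi(\beta(\varnothing))\geq\beta(\varnothing)$. Write $0^{n}$ for the word of $n$ zeros. By induction, $\beta(\sigma)\leq\beta(0^{|\sigma|})$, and $\beta(0^{n})$ is nondecreasing in $n$. Hence $\mu(0|0^{n})$ converges to $\bar{\mu}:=\sup_{\sigma}\mu(0|\sigma)$, and so does $\mu(0^{n})^{1/n}$.

On the other hand, $\mu(0^{n})=\varpi^{\top}(QD)^{n}\one$, where the stationary distribution $\varpi$ has positive entries. Therefore $\bar{\mu}=\sr(QD)$. As $\rho=0$, we have $\M^{n}\one(\varnothing)=\lambda^{2n}\mu(0^{n})$ and $\M\one\leq\lambda^{2}\bar{\mu}\one$. Thus $R=\lambda^{2}\bar{\mu}$, and $S\leq1/(1-R)$ if $R<1$. Proposition \ref{prop-2} now gives the claim.
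\eop
\end{proof}

For $D_{\mathrm{G}}=0$ and $D_{\mathrm{B}}=1$, the threshold is $\T(\lambda^{2}Q_{\mathrm{BB}})$. It is fixed by the mean length of a burst, and does not improve when the bursts become rare.

\section{Numerical Results}
\label{sec-example}

We use the constants given in \citep{Ren2024} for the batch reactor under the TOD protocol: $L=15.73$, $\gamma=15.9222$, $\rho^{2}=0.5$ and $\lambda=1$. As explained in Remark \ref{rmk-1}, the thresholds refer to all systems with these constants.

For i.i.d.\ dropouts with $\Ps=0.8$, formula \eqref{eqn-old} gives $8.01$\,ms, while $\tau^{\star}=8.03$\,ms. The gain is small here, and Theorem \ref{thm-2} shows that no more is available. For a protocol with $\rho=0.1$ and the same remaining constants, the two values are $14.7$\,ms and $23.6$\,ms.

Now let the dropouts be Markov with $P_{00}=0.9$ and $P_{10}=0.025$, so that the stationary success probability is again $0.8$. Then
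\begin{equation*}
M=\begin{bmatrix}0.9&0.05\\0.025&0.4875\end{bmatrix},\qquad \sr(M)\approx0.9030.
\end{equation*}
The choice $(\bar{p}_{0},\bar{p}_{1})=(1.1,0.1124)$ in \eqref{eqn-markov} and the upper bound in Proposition \ref{prop-2} give $1.57\,\mathrm{ms}\leq\tau^{\star}\leq1.62\,\mathrm{ms}$. Evaluating $\T$ at the largest row sum or the largest column sum of $M$, in the manner of \citep{Hu2022}, gives only $0.81$\,ms or $1.23$\,ms. The i.i.d.\ value $8.01$\,ms is about five times the threshold. Hence the stationary probabilities of a Markov channel, which are mentioned in \citep[Example 1]{Ren2024}, cannot be inserted into a bound proved for independent dropouts.

\section{Conclusion}
\label{sec-conclusion}

For every stationary dropout sequence, we have identified the supremum of the MATIs for which the emulation assumptions guarantee UGASp. Below this threshold, a history-dependent Lyapunov function is a supermartingale. Above it, some plant that satisfies the assumptions diverges with positive probability. The threshold is explicit for i.i.d.\ dropouts, where it improves the bound of \citep{Ren2024}. It remains open how much can be gained from a prescribed decay rate in Assumption \ref{asp-3}, and what the threshold is when the dropout probabilities depend on the plant state.

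\appendix

\section{Proof of Theorem \ref{thm-1}}
\label{sec-appendixA}

\textbf{Step 1: Choice of the Weights.}
Choose $T\in(\tma,\tau^{\star})$ and a bounded $p$ with $\Theta(p)-\Theta(\M p)\geq T$ on $\Sigma$. Let $\phi_{\sigma}$ solve \eqref{eqn-ric} with $\phi_{\sigma}(0)=p(\sigma)$. For $\tau\in[0,\tma]$,
\begin{equation*}
\Theta(\phi_{\sigma}(\tau))=\Theta(p(\sigma))-\tau\geq\Theta(\M p(\sigma))+T-\tma.
\end{equation*}
Since $\Theta'\leq1/\gamma$, the constants $\underline{\phi}:=\gamma(T-\tma)$ and $\bar{\phi}:=\sup p$ satisfy
\begin{equation}
\label{eqn-A1}
\max\{\underline{\phi},\M p(\sigma)\}\leq\phi_{\sigma}(\tau)\leq\bar{\phi}.
\end{equation}
For an i.i.d.\ channel with $0<m<1$ and $\tma\leq\T(m)$, take $p\equiv1/\sqrt{m}$ instead. Then $\M p\equiv\sqrt{m}$, and \eqref{eqn-A1} holds with $\underline{\phi}=\sqrt{m}$. In both cases, item (i) holds with $\alpha_{1}(s):=\min\{\alpha_{1V}(s/2),\gamma\underline{\phi}\alpha_{1W}^{2}(s/2)\}$ and $\alpha_{2}:=\alpha_{2V}+\gamma\bar{\phi}\alpha_{2W}^{2}$.

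\textbf{Step 2: Flows and Jumps.}
The generalized gradient of a locally Lipschitz function is the convex hull of the limits of gradients taken outside any prescribed null set \citep[Theorem 2.5.1]{Clarke1983}. By continuity, the inequalities in Assumptions \ref{asp-2} and \ref{asp-3} therefore hold at every point for every generalized gradient. It follows that they bound $\dot{W}$ and $\dot{V}$ at almost every time along a flow. By \eqref{eqn-square} with $w=W$ and $v=H$,
\begin{equation*}
\frac{d}{dt}U_{\sigma}\leq-\varrho(x)-\theta(W)-(H-\gamma\phi_{\sigma}W)^{2},
\end{equation*}
which proves (ii). If $\xi^{+}\in\mathcal{G}(\xi,b)$, then Assumption \ref{asp-1} gives
\begin{equation*}
U_{\sigma b}(\xi^{+})\leq V(x)+\gamma\lambda_{b}^{2}p(\sigma b)W^{2}(\kappa,e).
\end{equation*}
The average of the right-hand side under $\mu(\cdot|\sigma)$ is $V(x)+\gamma\M p(\sigma)W^{2}(\kappa,e)$. By \eqref{eqn-A1} this is at most $U_{\sigma}(\xi)$, which proves (iii).

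\section{Proof of Theorem \ref{thm-2}}
\label{sec-appendixB}

Assumption \ref{asp-3} lets a plant store energy at a rate close to $\gamma^{2}W^{2}$, and charges it $H^{2}$ for driving the error. Step 1 finds a way of driving a scalar error over finitely many periods with positive expected profit. Step 2 builds an autonomous system that repeats it forever. Steps 3 and 4 turn that system into the two examples.

\textbf{Step 1: A Profitable Input.}
Given functions $a_{\sigma}$ and $v_{\sigma}$ on $[0,T]$, indexed by words, define $w_{\sigma}$ and the profit $\Gamma_{\sigma}$ by
\begin{equation}
\label{eqn-B1}
\dot{w}_{\sigma}=a_{\sigma}w_{\sigma}+v_{\sigma},\qquad w_{\varnothing}(0)=0,\qquad w_{\sigma b}(0)=\lambda_{b}w_{\sigma}(T),\qquad \Gamma_{\sigma}:=\int_{0}^{T}(\gamma^{2}w_{\sigma}^{2}-v_{\sigma}^{2})\,dt.
\end{equation}

\begin{lemma}
\label{lem-2}
If $T>\tau^{\star}$, there are $N\geq1$ and $a_{\sigma},v_{\sigma}\in C^{\infty}_{c}(0,T)$, $|\sigma|\leq N$, such that $a_{\sigma}\leq L$, $w_{\sigma}(T)>0$ for $|\sigma|<N$, $w_{\sigma}(T)=0$ for $|\sigma|=N$, and $\sum_{|\sigma|\leq N}\mu(\sigma)\Gamma_{\sigma}>0$.
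\end{lemma}

\begin{proof}
Choose $\tau^{\star}<T_{0}<T_{1}<T$. Define functions on $\Sigma$ by
\begin{equation}
\label{eqn-B2}
p_{0}\equiv0,\qquad \Theta(p_{n+1})=\Theta(\M p_{n})+T_{1},
\end{equation}
for as long as the right-hand side is less than $\Theta(\infty)$ at every word. This recursion must stop. Otherwise, let $\tilde{p}_{n}$ be defined in the same way with $T_{0}$ in place of $T_{1}$. By induction, $\tilde{p}_{n}\leq p_{n}$, $\tilde{p}_{n}\leq\tilde{p}_{n+1}$, and
\begin{equation*}
\Theta(\tilde{p}_{n+1})\leq\Theta(\M p_{n})+T_{0}<\Theta(\infty)-(T_{1}-T_{0}).
\end{equation*}
So $\tilde{p}_{n}$ increases to a bounded function $p$ with $\Theta(p)-\Theta(\M p)\equiv T_{0}$, which contradicts $T_{0}>\tau^{\star}$. Hence there are $n\geq0$ and $\sigma^{*}\in\Sigma$ such that $p_{0},\ldots,p_{n}$ are defined and
\begin{equation}
\label{eqn-B3}
\Theta(\infty)-\Theta(\M p_{n}(\sigma^{*}))\leq T_{1}.
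\end{equation}
Set $N:=|\sigma^{*}|+n+1$.

For $0\leq q<p<\infty$, a \emph{descent from $p$ to $q$} is the following input. For a time $\Theta(p)-\Theta(q)$, apply $a=L$ and $v=\gamma\phi w$, where $\phi$ solves \eqref{eqn-ric} starting from $p$. Then apply $a=v=0$ until time $T$. By \eqref{eqn-square}, a descent that starts at time $t_{0}$ and fits into $[t_{0},T]$ satisfies
\begin{equation}
\label{eqn-B4}
\int_{t_{0}}^{T}(\gamma^{2}w^{2}-v^{2})\,dt+\gamma qw^{2}(T)\geq\gamma pw^{2}(t_{0}).
\end{equation}

We first assign inputs to the words of length less than $N$. Words not mentioned below receive $a_{\sigma}=v_{\sigma}=0$, so that their profit is nonnegative and $w_{\sigma^{*}}(0)=0$. At $\sigma^{*}$, put $t_{0}:=T-T_{1}$ and apply $a=0$ and $v=1/t_{0}$ on $[0,t_{0}]$, which gives $w_{\sigma^{*}}(t_{0})=1$. Then descend to $\M p_{n}(\sigma^{*})$ from some $\hat{p}>\max\{\M p_{n}(\sigma^{*}),1/(\gamma t_{0})\}$. This descent fits by \eqref{eqn-B3}, and \eqref{eqn-B4} gives
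\begin{equation}
\label{eqn-B5}
\Gamma_{\sigma^{*}}+\gamma\M p_{n}(\sigma^{*})w_{\sigma^{*}}^{2}(T)\geq\gamma\hat{p}-1/t_{0}>0.
\end{equation}
If $\sigma\in\Sigma$ extends $\sigma^{*}$ by $j\in\{1,\ldots,n\}$ letters, descend from $p_{n-j+1}(\sigma)$ to $\M p_{n-j}(\sigma)$, starting at time zero. This takes time $T_{1}$ by \eqref{eqn-B2}, and
\begin{equation}
\label{eqn-B6}
\Gamma_{\sigma}+\gamma\M p_{n-j}(\sigma)w_{\sigma}^{2}(T)\geq\gamma p_{n-j+1}(\sigma)w_{\sigma}^{2}(0).
\end{equation}
By \eqref{eqn-M} and \eqref{eqn-B1}, every $p$ satisfies
\begin{equation*}
\mu(\sigma)\M p(\sigma)w_{\sigma}^{2}(T)=\sum_{b}\mu(\sigma b)p(\sigma b)w_{\sigma b}^{2}(0).
\end{equation*}
Multiply \eqref{eqn-B5} and \eqref{eqn-B6} by the probabilities of their words and add. The boundary terms cancel, the last one vanishing because $p_{0}\equiv0$. We obtain
\begin{equation}
\label{eqn-B7}
\sum_{|\sigma|<N}\mu(\sigma)\Gamma_{\sigma}>0.
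\end{equation}

The inputs constructed so far are bounded functions of time with $0\leq a_{\sigma}\leq L$ and $v_{\sigma}\geq0$. By the variation of constants formula, the finite sum in \eqref{eqn-B7} is continuous in the pairs $(a_{\sigma},v_{\sigma})\in\mathcal{L}_{1}\times\mathcal{L}_{2}$. We may therefore keep \eqref{eqn-B7} while replacing all of them by functions in $C^{\infty}_{c}(0,T)$ with $0\leq a_{\sigma}\leq L$, $v_{\sigma}\geq0$ and $v_{\sigma}\not\equiv0$. Then $w_{\sigma}(T)>0$ for all $|\sigma|<N$.

Finally, take $\beta\in C^{\infty}_{c}(0,T)$, nonnegative with unit integral, and $K>0$. For $|\sigma|=N$, set
\begin{equation*}
a_{\sigma}:=-K\beta,\qquad v_{\sigma}:=-\frac{Kw_{\sigma}(0)}{\exp(K)-1}\,\beta.
\end{equation*}
Integrating \eqref{eqn-B1} gives $w_{\sigma}(T)=0$. As $K\rightarrow\infty$, the costs $\int_{0}^{T}v_{\sigma}^{2}\,dt$ of these inputs tend to zero. The total expected profit is thus positive for large $K$.
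\eop
\end{proof}

\textbf{Step 2: An Autonomous Realization.}
Let $\Pi:=(N+1)T$. By Lemma \ref{lem-2}, there are $\gamma_{1}\in(0,\gamma)$ and $\epsilon>0$ such that
\begin{equation}
\label{eqn-B8}
\sum_{|\sigma|\leq N}\mu(\sigma)\int_{0}^{T}(\gamma_{1}^{2}w_{\sigma}^{2}-v_{\sigma}^{2})\,dt>\epsilon\Pi.
\end{equation}
Choose $\delta\in(0,T/3)$ such that all $a_{\sigma}$ and $v_{\sigma}$ are supported in $(2\delta,T-\delta)$. Let $\beta_{1},\beta_{2},\beta_{3}$ be smooth nonnegative functions with unit integral, supported in $(0,\delta)$, $(\delta,2\delta)$ and $(T-\delta,T)$, respectively. Let $\chi:\R\rightarrow[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$.

The state $\zeta=(c,z)\in\R^{2}\times\R^{N}$ consists of an oscillator $c$ and a memory $z$. For $c\neq0$, let $t(c)\in[0,\Pi)$ be the polar angle of $c$ multiplied by $\Pi/(2\pi)$. For $\beta\in C^{\infty}_{c}(0,T)$, extended by zero, and $0\leq k\leq N$, the function
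\begin{equation*}
[\beta]_{k}(c):=\chi(2|c|)\,\beta(t(c)-kT)
\end{equation*}
extends smoothly to $\R^{2}$. Put $\chi_{1}(s):=\chi(2s)$, $\chi_{0}:=1-\chi_{1}$, and $I_{b_{1}\cdots b_{k}}(z):=\prod_{j=1}^{k}\chi_{b_{j}}(z_{j})$. For each $k$, the functions $I_{\sigma}$ with $|\sigma|=k$ are nonnegative and sum to one. With $d$ and $\Omega$ from Definition \ref{def-2}, set
\begin{gather*}
a(\zeta):=\sum_{|\sigma|\leq N}I_{\sigma}(z)[a_{\sigma}]_{|\sigma|}(c),\qquad v(\zeta):=\sum_{|\sigma|\leq N}I_{\sigma}(z)[v_{\sigma}]_{|\sigma|}(c),\\
G(\zeta,e):=a(\zeta)e+v(\zeta)d+\sum_{k=1}^{N}\chi_{1}(z_{k})[\beta_{2}]_{k}(c)\,\Omega e.
\end{gather*}
At any $c$, only words of one length contribute to $a(\zeta)$, so $a(\zeta)\leq L$. Since $\Omega$ is skew-symmetric,
\begin{equation}
\label{eqn-B9}
\langle e/|e|,G(\zeta,e)\rangle\leq L|e|+|v(\zeta)|\qquad\text{for all }\zeta\text{ and all }e\neq0.
\end{equation}
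Let $\dot{\zeta}=F(\zeta,e)$ denote the smooth equations
\begin{equation*}
\dot{c}=\frac{2\pi}{\Pi}(-c_{2},c_{1}),\qquad
\dot{z}_{k}=[\beta_{1}]_{k}(c)\sum_{|\sigma|=k-1}I_{\sigma}(z)\frac{\lambda^{2}-|e|^{2}/w_{\sigma}^{2}(T)}{\lambda^{2}-\rho^{2}}-(\ln3)[\beta_{3}]_{N}(c)z_{k},\quad 1\leq k\leq N.
\end{equation*}
Consider the \emph{reference system} $\dot{\zeta}=F$, $\dot{e}=G$, with the jumps $e^{+}=h(e,\upsilon_{k})$ at the times $kT$. Start it from a point with
\begin{equation}
\label{eqn-B10}
c=(1,0),\qquad z\in[0,1/2]^{N},\qquad e=0.
\end{equation}

We claim that, for $0\leq k\leq N$ and at time $t\in[0,T]$ after the $k$-th jump, $|e|=|w_{\sigma_{k}}(t)|$ and $v(\zeta)=v_{\sigma_{k}}(t)$, and that $e=w_{\sigma_{k}}(t)d$ for $t\geq2\delta$. For $k=0$ this follows from \eqref{eqn-B1}. Suppose that it holds up to $k-1$ and that $I_{\sigma_{k-1}}(z)=1$. The $k$-th jump then produces $e=w_{\sigma_{k}}(0)\exp(-\upsilon_{k}\Omega)d$, and the period proceeds in three phases.
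\begin{itemize}
\item On $[0,\delta]$ we have $G=0$, and the fraction in $\dot{z}_{k}$ for the word $\sigma_{k-1}$ equals $\upsilon_{k}$. So $z_{k}$ increases by exactly $\upsilon_{k}$, the other memory cells do not move, and afterwards $I_{\sigma_{k}}(z)=1$.
\item On $[\delta,2\delta]$ the error is multiplied by $\exp(\upsilon_{k}\Omega)$ at constant norm, and becomes $w_{\sigma_{k}}(0)d$.
\item On $[2\delta,T]$ we have $\dot{e}=a_{\sigma_{k}}e+v_{\sigma_{k}}d$, so $e=w_{\sigma_{k}}(t)d$.
\end{itemize}
This proves the claim. During the last $\delta$ time units before $\Pi$, we have $e=0$ and $G=0$, and $z\in[0,3/2]^{N}$ is divided by three. The jump at time $\Pi$ leaves $e=0$. Thus \eqref{eqn-B10} holds again, and the cycle repeats with the next $N+1$ outcomes. In particular, all paths of the reference system remain in one compact set $\mathcal{C}$.

Along the reference system, let
\begin{equation*}
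J(t):=\int_{0}^{t}\big(\gamma_{1}^{2}|e|^{2}-v^{2}(\zeta)-\epsilon\big)\,ds.
\end{equation*}
The increment $J((i+1)\Pi)-J(i\Pi)$ is a fixed function of $\upsilon_{i(N+1)+1},\ldots,\upsilon_{i(N+1)+N}$. These increments form a bounded stationary sequence, whose mean is positive by \eqref{eqn-B8}. Since $\dot{J}$ is bounded, Birkhoff's ergodic theorem gives a random variable $\bar{J}$ such that
\begin{equation}
\label{eqn-B11}
J(t)/t\rightarrow\bar{J}\ \text{ almost surely},\qquad \E\bar{J}>0.
\end{equation}
Hence $\pr\{\bar{J}>0\}>0$. If the channel is mixing, the $(N+1)$-th power of the shift is ergodic, so $\bar{J}$ is constant and $\pr\{\bar{J}>0\}=1$.

\textbf{Step 3: Proof of Item (i).}
Let $x:=(y,\zeta,r)\in\R^{n_{e}}\times\R^{N+2}\times\R$, $W:=|e|$ and
\begin{equation*}
V(x):=\ln(1+|y|^{2})+|\zeta|^{2}+r^{2}.
\end{equation*}
This function is smooth, positive definite and radially unbounded, and $\nabla V$ vanishes only at the origin. For $r>0$, define
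\begin{equation*}
f_{1}(x,e):=\Big(-G,\ F,\ \frac{\gamma_{1}^{2}|e|^{2}-v^{2}(\zeta)-\epsilon+\langle\nabla_{y}V,G\rangle-2\langle\zeta,F\rangle}{2r}\Big),
\end{equation*}
so that $\langle\nabla V,f_{1}\rangle=\gamma_{1}^{2}|e|^{2}-v^{2}(\zeta)-\epsilon$. With $\chi=\chi(r)$, set
\begin{equation*}
f:=\chi f_{1}-\tfrac{1}{2}(1-\chi)\nabla V,\qquad g:=\chi G+\tfrac{1}{2}(1-\chi)\nabla_{y}V,
\end{equation*}
where $\chi f_{1}:=0$ for $r\leq1$. Both functions are smooth, and $-g$ is the $y$-component of $f$. They are therefore the flow data of the plant $\dot{x}=f(x,u-y)$ with output $y$, under the controller $u=\hat{y}$ with a ZOH and $e=\hat{y}-y$.

By \eqref{eqn-B9}, Assumption \ref{asp-2} holds with $H(x):=\chi|v(\zeta)|+\frac{1}{2}(1-\chi)|\nabla V|$. Convexity gives $H^{2}\leq\chi v^{2}+\frac{1}{4}(1-\chi)|\nabla V|^{2}$, and hence
\begin{equation*}
\langle\nabla V,f\rangle=\chi(\gamma_{1}^{2}|e|^{2}-v^{2}-\epsilon)-\tfrac{1}{2}(1-\chi)|\nabla V|^{2}\leq\gamma_{1}^{2}|e|^{2}-H^{2}-\varrho(x),
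\end{equation*}
where $\varrho:=\chi\epsilon+\frac{1}{4}(1-\chi)|\nabla V|^{2}$ is continuous and positive definite. Assumption \ref{asp-3} thus holds with $\theta(s):=(\gamma^{2}-\gamma_{1}^{2})s^{2}$.

Start from \eqref{eqn-B10} with $y=0$ and $r=r_{0}>2$. As long as $r>2$, the pair $(\zeta,e)$ follows the reference system, $y(t)=-\int_{0}^{t}G\,ds$, and $\dot{V}=\dot{J}$. That is, $r^{2}(t)=r_{0}^{2}+Z(t)$, where
\begin{equation*}
Z(t):=J(t)+|\zeta(0)|^{2}-|\zeta(t)|^{2}-\ln\Big(1+\Big|\int_{0}^{t}G\,ds\Big|^{2}\Big)
\end{equation*}
is computed along the reference system and does not depend on $r_{0}$. Since $\zeta$ and $G$ are bounded on $\mathcal{C}$, \eqref{eqn-B11} shows that, almost surely on $\{\bar{J}>0\}$, $Z(t)\rightarrow\infty$ and hence $\inf_{t}Z(t)>-\infty$. On the event $\{\bar{J}>0,\ \inf_{t}Z(t)>4-r_{0}^{2}\}$, the variable $r$ never reaches $2$ and tends to infinity. The probability of this event tends to $\pr\{\bar{J}>0\}$ as $r_{0}\rightarrow\infty$, which proves (i).

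\textbf{Step 4: Proof of Item (ii).}
We now let the error scale with the state. By stereographic projection, identify $\R^{N+2}$ with the unit sphere $\mathbb{S}\subset\R^{N+3}$ minus a point, and regard $F$ as a vector tangent to $\mathbb{S}$. Let $\psi:\R^{N+2}\times\R^{n_{e}}\rightarrow[0,1]$ be smooth, compactly supported and equal to one on $\mathcal{C}$. Products with $\psi$ are extended by zero to $\mathbb{S}\times\R^{n_{e}}$. Let $\tilde{v}$ be a smooth function on $\mathbb{S}$ with $\tilde{v}(\zeta)=v(\zeta)$ whenever $\psi(\zeta,\cdot)\not\equiv0$. For $\eta>0$ and $x\in\R^{N+3}\setminus\{0\}$, put $\zeta:=x/|x|$, $\bar{e}:=e/(\eta|x|)$ and
\begin{equation*}
\alpha:=\frac{\eta^{2}}{2}\big(\psi\gamma_{1}^{2}|\bar{e}|^{2}-\tilde{v}^{2}(\zeta)-\epsilon\big),\qquad f:=|x|\psi F+\alpha x,\qquad g:=\psi\,(\eta|x|G+\alpha e),
\end{equation*}
where $\psi$, $F$ and $G$ are evaluated at $(\zeta,\bar{e})$. Set $f=0$ and $g=0$ at $x=0$. Each of $f$ and $g$ is $|x|$ times a smooth function of $(\zeta,\bar{e})$ that does not depend on $\bar{e}$ for large $|\bar{e}|$. So they are continuous and have bounded derivatives on $\{x\neq0\}$, and are therefore globally Lipschitz.

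There is a constant $C$, independent of $\eta$, with $\psi|\alpha||e|\leq C\eta^{3}|x|$. By \eqref{eqn-B9}, Assumption \ref{asp-2} holds with $W=|e|$ and $H(x):=\eta|x|(|\tilde{v}(\zeta)|+C\eta^{2})$. Fix $\eta$ so small that $(|\tilde{v}|+C\eta^{2})^{2}\leq\tilde{v}^{2}+\epsilon/2$ on $\mathbb{S}$. Since $F$ is orthogonal to $x$, the function $V(x):=|x|^{2}$ satisfies
\begin{equation*}
\langle\nabla V,f\rangle=2\alpha|x|^{2}\leq\gamma_{1}^{2}|e|^{2}-H^{2}(x)-\tfrac{1}{2}\epsilon\eta^{2}|x|^{2}.
\end{equation*}
This is Assumption \ref{asp-3} with $\varrho(x)=\frac{1}{2}\epsilon\eta^{2}|x|^{2}$ and $\theta(s)=(\gamma^{2}-\gamma_{1}^{2})s^{2}$.

Along flows, $\frac{d}{dt}|x|=\alpha|x|$, $\dot{\zeta}=\psi F$ and $\dot{\bar{e}}=\psi G$. By Definition \ref{def-2}, the jump map commutes with positive scalings on the ray through $d$. Hence, if $x(0)\neq0$ and $(\zeta,\bar{e})$ starts from \eqref{eqn-B10}, then $(\zeta,\bar{e})$ follows the reference system for all time, and
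\begin{equation*}
|x(t)|^{2}=|x(0)|^{2}\exp(\eta^{2}J(t)).
\end{equation*}
Since $|x(0)|>0$ is arbitrary, \eqref{eqn-B11} proves (ii). In both examples a solution is unbounded with positive probability, so part (b) of Definition \ref{def-1} fails. This completes the proof.

\end{document}
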